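# A SHORT PROOF OF THE SOLITARY ITEM THEOREMS FOR THE 0/1 KNAPSACK POLYTOPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give one short argument for both theorems of Bhowmik and Jayaswal on *solitary item inequalities*, for knapsacks with positive integer data in which every item fits on its own. The first theorem says that every facet-defining inequality with nonnegative integer coefficients and right-hand side 1 is a solitary item inequality. The second says that these inequalities and nonnegativity describe the convex hull of a *2-graphic* knapsack set. The argument takes an arbitrary facet and tries to add the lightest item of its support to a packing on that facet. It uses no strong covers, total unimodularity, perfect graphs or induction. We also show that the explicit list in the second theorem lacks one inequality in a boundary case, and we supply it.

**Key words.** Knapsack polytope, Solitary item inequalities, Clique inequalities, Facets, Convex hull

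**MSC codes.** 90C10, 90C57

## 1. Introduction

Let the items $N=\{1,\dots,n\}$ have weights $a_1,\dots,a_n$, and let $b$ be a capacity. The 0/1 knapsack problem maximizes a linear function over $X=\{x\in\{0,1\}^n:\sum_i a_ix_i\le b\}$, or equivalently over the polytope $K=\operatorname{conv}(X)$. The facets of $K$ with 0/1 coefficients were characterized by Balas [1], Hammer, Johnson and Peled [7], and Wolsey [12]. Bhowmik and Jayaswal [2] defined solitary item inequalities and showed that they are exactly the facet-defining inequalities with nonnegative integer coefficients and right-hand side 1 [2, Proposition 2.11 and Theorem 2.15]. They are clique inequalities in the sense of Padberg [10], for the graph that joins two items when they do not fit together. Those with at least two variables are also produced by Algorithm 1 of Brito and Santos [3].

Complete descriptions of $K$ are available for special families, surveyed in [8]. For 2-graphic knapsack sets, one is given in [2, Theorem 3.8]. Its proof cites [12] to pass from strong covers of size two to facets with right-hand side 1, lists the solitary items by cases, and ends with total unimodularity. Another proof can be assembled from graph theory. A 2-graphic set consists of the stable sets of a threshold graph (see [5, 6]). Such a graph is perfect, so clique inequalities describe its stable set polytope [4], and its maximal cliques can be listed. Both routes rely on a general theorem for the completeness of the description, and both treat the first theorem separately.

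We derive both theorems from one three-step lemma, using only the basic properties of facets. The method of showing that all points on an arbitrary facet satisfy a listed inequality with equality is standard; Lovász [9] used it for the matching polytope. The step of adding the lightest item adapts the familiar fact that a maximal stable set meets the clique formed by a simplicial vertex and its neighbors. For stable set polytopes, the corresponding statement about facets follows from Chvátal's clique cutset theorem [4]. Our contribution is to apply this step directly to $K$, which need not be a stable set polytope, so that it proves the two theorems together.

Section 2 defines the inequalities, proves the lemma and deduces the first theorem. Section 3 applies the lemma to complete descriptions, and subsection 3.1 proves the second theorem, including its boundary case.

## 2. Solitary item inequality

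As in [2], the data are integers with $0<a_1\le\dots\le a_n\le b$, and $a_0=0$. For a vector $v$ and a set $F\subseteq N$, write $v(F)=\sum_{i\in F}v_i$. The set $F$ is *feasible* if $a(F)\le b$, and is a *cover* otherwise. Two distinct items *conflict* if they form a cover. A set is *conflict-free* if no two of its items conflict. Thus **a conflict-free cover has at least three items.**

The polytope $K$ contains $0$ and the unit vectors $e_i$, so it is full-dimensional. A feasible set $F$ is *tight* for a valid inequality $\pi x\le\beta$ if $\pi(F)=\beta$. A facet is *trivial* if it is defined by some $x_i\ge0$. We use two textbook properties of full-dimensional polytopes [11, Chapter 8], stated here for $K$:

- $K$ is the solution set of its facet-defining inequalities.
- If $\pi x\le\beta$ defines a facet, and all its tight sets are tight for a valid inequality $\pi'x\le\beta'$ with $\pi'\ne0$, then the two inequalities are positive multiples of each other.

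**Definition 2.1** (Solitary item [2]). *Item $k$ is solitary if $2a_k\le b+1$ or $a_{k-1}+a_k\le b$.*

In [2], a solitary item is of *Type 1* if the first condition holds, and of *Type 2* otherwise.

**Definition 2.2** (Solitary item inequality [2]). *Let*
$$C_k=\{k\}\cup\{j\in N\setminus\{k\}:a_j\ge b-a_k+1\}$$
*be the set consisting of $k$ and the items that conflict with it. If $k$ is solitary, its solitary item inequality is*
$$x(C_k)\le1.\tag{2.1}$$

The next statement combines Propositions 2.9 and 2.11 of [2]. We include their argument in condensed form. Only validity is needed for the two theorems.

**Proposition 2.3.** *If $k$ is solitary, then any two items of $C_k$ conflict, and (2.1) is valid and facet-defining for $K$.*

*Proof.* Every $j\in C_k\setminus\{k\}$ has $a_j\ge a_k$. Indeed, $a_j\ge b-a_k+1$, and this bound is at least $a_k$ under the first condition of Definition 2.1 and exceeds $a_{k-1}$ under the second. So distinct $i,j\in C_k$, named so that $j\ne k$, satisfy $a_i+a_j\ge a_k+a_j>b$. This gives validity. The $n$ points $e_j$ $(j\in C_k)$ and $e_k+e_j$ $(j\notin C_k)$ lie in $X$, satisfy (2.1) with equality and span $\mathbb R^n$, so (2.1) defines a facet. ∎

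**Example 2.4.** For $a=(1,3,6,8,10)$ and $b=10$, the solitary items are 1, 2 and 3. Their inequalities are
$$x_1+x_5\le1,\qquad x_2+x_4+x_5\le1,\qquad x_3+x_4+x_5\le1.$$

**Lemma 2.5.** *Let $\pi x\le\beta$ define a nontrivial facet of $K$. Then $S=\{i:\pi_i>0\}$ is nonempty, $k=\min S$ satisfies $a_{k-1}+a_k\le b$, and one of the following holds:*

*(a) $\pi x\le\beta$ is a positive multiple of the solitary item inequality $x(C_k)\le1$;*

*(b) there is a tight set $F\subseteq S$ such that $F\cup\{k\}$ is a conflict-free cover.*

*Proof.* Every item $i$ lies in a tight set, since otherwise the facet is defined by $x_i\ge0$. Deleting $i$ from that set keeps it feasible, so $\pi_i\ge0$. As $\pi\neq0$, the item $k$ exists, and $\beta\ge\pi_k>0$.

If $k>1$, take a tight set containing $k-1$. Since $\beta>0$, it also contains some $j\in S$, and so $a_{k-1}+a_k\le a_{k-1}+a_j\le b$. If $k=1$, the required bound is $a_1\le b$. Hence $k$ is solitary and $x(C_k)\le1$ is valid.

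If every tight set meets $C_k$, then each is also tight for $x(C_k)\le1$, and (a) holds. Otherwise, take a tight set $F$ disjoint from $C_k$ and discard its items outside $S$, which keeps it tight. The set $F\cup\{k\}$ is a cover, because $\pi(F\cup\{k\})=\beta+\pi_k>\beta$. It is conflict-free, because $F$ is feasible and disjoint from $C_k$. So (b) holds. ∎

**Theorem 2.6** ([2, Theorem 2.15]). *If $\pi\in\mathbb Z_{\ge0}^n$ and $\pi x\le1$ defines a facet of $K$, then $\pi x\le1$ is a solitary item inequality.*

*Proof.* The facet does not contain $0$, so it is nontrivial and Lemma 2.5 applies. A tight subset of $S$ has exactly one item, whereas (b) requires at least two. Hence (a) holds. The multiple is 1 because both right-hand sides are 1. ∎

Here the right-hand side excluded alternative (b). In the next section, the weights exclude it.

## 3. Graphic knapsack set

**Definition 3.1** (Graphic knapsack; [12], as stated in [2]). *$X$ is graphic with parameter $t\in\{1,\dots,n-1\}$ if $a_t+a_{t+1}>b$ and $a_1+\dots+a_t\le b$.*

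Alternative (b) can occur for a graphic set.

**Example 3.2.** The graphic set in [2, Example 3.2] has $a=(1,1,2,4,4)$ and $b=5$. Its facet $x_1+x_2+x_4+x_5\le2$ has $k=1$. The set $F=\{2,4\}$ is tight, and $\{1,2,4\}$ is a conflict-free cover.

Such covers are the only obstacle. Their absence is the condition under which $X$ consists of the stable sets of a threshold graph [6, Theorem 18], so the next statement can also be obtained from the theory of perfect graphs.

**Proposition 3.3.** *If $X$ has no conflict-free cover, then*
$$K=\{x\ge0:\ x(C_k)\le1\text{ for all }k\in N\text{ with }a_{k-1}+a_k\le b\}.\tag{3.1}$$
*If $X$ has such a cover, then nonnegativity and the solitary item inequalities do not describe $K$.*

*Proof.* The inequalities in (3.1) are valid by Proposition 2.3. If there is no conflict-free cover, alternative (b) of Lemma 2.5 is impossible, so they include one inequality for every facet. Conversely, a conflict-free cover has at most one item in $C_k$ for each solitary $k$. Its incidence vector therefore satisfies all the inequalities (2.1), yet lies outside $K$. ∎

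### 3.1. Convex hull of a 2-graphic knapsack set

**Definition 3.4** (2-graphic knapsack [2]). *$X$ is 2-graphic with parameter $t\in\{1,\dots,n-1\}$ if*

*(i) $a_2+a_{t+1}>b$;*

*(ii) $a_1+\dots+a_t\le b$.*

**Theorem 3.5** ([2, Theorem 3.8], with its boundary case corrected). *Let $X$ be 2-graphic with parameter $t$. Unless $t=1$ and $a_1+a_2\le b$, the polytope $K$ is described by*
$$x_i\ge0\quad(i\in N),\qquad x(C_k)\le1\quad(k=1,\dots,t).\tag{3.2}$$
*If $t=1$ and $a_1+a_2\le b$, it is described by (3.2) together with $x(C_2)\le1$.*

*Proof.* By (ii), every cover contains an item $j>t$. By (i), $j$ conflicts with every item outside $\{1,j\}$. So no cover with three or more items is conflict-free, and (3.1) holds.

The condition $a_{k-1}+a_k\le b$ in (3.1) holds for $k\le t$ by (ii), and fails for $k>\max\{t,2\}$ by (i). The only remaining index is $k=2$ when $t=1$, where the condition reads $a_1+a_2\le b$. ∎

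**Example 3.6.** The set in Example 2.4 is 2-graphic with $t=3$, since $3+8>10$ and $1+3+6\le10$. Its convex hull is given by $x\ge0$ and the three inequalities displayed there.

*Remark 3.7.* Theorem 3.8 of [2] asserts (3.2) without an exception, but the extra inequality is necessary. If $t=1$ and $a_1+a_2\le b$, then $2\notin C_1$, so (3.2) leaves $x_2$ unbounded. This happens for $a=(1,2)$ and $b=3$, where $t=1$ is the only parameter available. In [2], 2-graphic sets are treated as a subclass of graphic sets. If Definition 3.4 is accordingly read as including $a_t+a_{t+1}>b$, the exception never arises, and Theorem 3.5 is exactly the statement in [2].

*Remark 3.8.* The *1-graphic* sets of [2] replace (i) by the stronger condition $a_1+a_{t+1}>b$. This excludes the exceptional case, so (3.2) describes their convex hulls as well.
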